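# Batch Bayesian Optimization: the optimal regret for every batch size and number of rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the optimal Bayesian simple regret of batch Bayesian Optimization with $T$ rounds of $m$ noisy evaluations. The result holds uniformly in $T$ and $m$, in every fixed dimension $d$, for every Matérn prior of smoothness $\nu\neq2$. It identifies when parallel evaluation is as good as sequential evaluation with the same budget $n=Tm$. For $\nu>2$, an explicit number of rounds that does not depend on $n$ is necessary and sufficient. For $\nu<2$, the threshold is $\log\log n/\log(1+2\nu/d)$ rounds. The upper bound comes from a multilevel elimination algorithm, and the lower bound applies to all algorithms.

## 1. Introduction

Let $\mathcal X=[0,1]^d$, and let $f:\mathcal X\to\mathbb R$ be an unknown function with maximizer $x^*$. Evaluating $f$ at $x$ returns $f(x)+\epsilon$, with independent noise $\epsilon\sim N(0,\sigma^2)$ and $\sigma>0$. In batch Bayesian Optimization (BO), an algorithm works for $T$ rounds and commits to $m$ evaluations at the start of each. It then recommends a point $\hat x\in\mathcal X$. We study the optimal simple regret
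$$S^*_{T,m}:=\inf\ \mathbb E\,[f(x^*)-f(\hat x)],$$
where the infimum is over all algorithms, possibly randomized. The expectation includes the draw of $f$.

**Assumption 1 (Matérn prior).** The function $f$ is the restriction of a centered, unit-variance, stationary Gaussian process on $\mathbb R^d$ with spectral density proportional to $(\ell^{-2}+|\omega|^2)^{-\nu-d/2}$. Here $\ell>0$, $\nu>0$ and $\nu\ne2$.

Ren and Li [16] ask how much is gained by enlarging the batch. Their algorithm TS-RSR, like batch UCB [5] and batch Thompson sampling [9], has simple regret $\tilde O(\sqrt{\gamma_n/n})$ after a suitable initialization, where $n=Tm$ and $\gamma_n$ is the maximal information gain. Under Assumption 1 this is $\tilde O(n^{-\nu/(2\nu+d)})$. As we will see, a single non-adaptive round already achieves this rate. Such guarantees therefore cannot settle the underlying question:

> **What is the best regret achievable with $T$ rounds of $m$ evaluations, and when does it match the best sequential algorithm?**

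We answer it as follows.

First, we give an algorithm whose regret for fixed $T$ is $O(m^{-\theta_T})$, with an explicit exponent $\theta_T$ and no logarithmic factor. For every $T\ge2$ this improves polynomially on $\sqrt{\gamma_n/n}$.

Second, we prove a matching lower bound. Both bounds extend uniformly to all pairs $(T,m)$, from one round to fully sequential search.

Finally, we deduce a phase transition at $\nu=2$ in the number of rounds needed for a linear speedup. For example, under the Matérn-$5/2$ prior in dimension $10$, three rounds attain the optimal sequential rate and two rounds do not.

## 2. Related work

Guarantees for batch BO under a Gaussian process prior are usually stated in terms of $\gamma_n$ [5, 9, 16]. Takeno and Iwazaki [22] recently showed that batch Thompson sampling needs neither an initialization phase nor a multiplicative batch-size factor. We know of no earlier Bayesian lower bound that captures the dependence on the number of rounds.

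Sharper results exist for sequential search. Scarlett [20] obtained cumulative regret bounds $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$ for smooth priors in one dimension. Wang, Tan and Scarlett [24] determined the simple and cumulative regret for Brownian motion up to logarithms. Iwazaki [8] and Takeno and Iwazaki [21] proved high-probability $\tilde O(\sqrt n)$ cumulative bounds for Matérn priors, the latter for all $\nu>2$. Their constants depend on the sample path, so they do not give bounds in expectation.

In worst-case models, $\log\log n$ rounds govern cumulative regret for finite [14], Lipschitz [6] and kernelized bandits [11, 12]. Our algorithm follows the elimination approach of these works. For worst-case simple regret over an RKHS ball, one round is already nearly optimal [23], so the trade-off studied here does not arise.

The closest precedent for $\nu>2$ concerns a fixed smooth function with a well-separated, nondegenerate peak. There the sequential rate $n^{-(\nu-1)/\nu}$ goes back to Polyak and Tsybakov [15]. Belitser, Ghosal and van Zanten [3] attain it in two stages when $\nu>1+\sqrt{1+d/2}$. Our theorem shows that this is the exact two-round threshold under the prior. Averaging over the prior also requires control of nearly flat and nearly tied peaks.

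Several ideas in the proofs come from elsewhere. The finite-range decomposition is a version of Bauerschmidt's [2]. Comparing near-maximizers with exact maximizers through Cameron–Martin shifts goes back to Molchan [13], and near-maximizers of Brownian motion are counted in [7]. Our density estimate combines sliding paraboloids [19] with a stationarity argument in the spirit of [18]. We also use a Kac–Rice change of variables [1] and the exchangeability of $f$ with a posterior sample [17].

## 3. Problem Setup and Preliminaries

Constants $C,c>0$, including those implicit in $\asymp$, depend only on $\nu,d,\ell,\sigma$. The maximizer is almost surely unique [10, Lemma 2.6]. Write $\Delta(x)=f(x^*)-f(x)$ and $\Delta(Q)=\min_Q\Delta$.

Resolutions $h$ range over $1,\frac12,\frac14,\dots$. An *$h$-cube* is a closed dyadic subcube of $\mathcal X$ of side $h$. We fix a measurable choice $Q_h(x)$ of an $h$-cube containing $x$. Concentric dilates are written $3Q$, $5Q$, $7Q$, and $|A|$ is the volume of a set $A$.

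A family of nonnegative random variables is *tame* if each member satisfies $\mathbb P(Y\ge s)\le Ce^{-cs^2}$. By Gaussian concentration [4], seminorms of centered Gaussian fields with bounded means are tame.

The Cameron–Martin formula [4] and Cauchy–Schwarz give, for every Borel set $B$ of functions and every $v$ in the RKHS $\mathcal H$ of the prior,
$$\mathbb P(f\in B)^2\le e^{\|v\|_{\mathcal H}^2}\,\mathbb P(f\in B+v)\,\mathbb P(f\in B-v).\tag{3.1}$$
The space $\mathcal H$ is the Sobolev space of order $\nu+d/2$. Hence, for fixed $\psi\in C_c^\infty$, the bumps $r^\nu\psi((\cdot-x)/r)$ with $0<r\le1$ have bounded norm.

We separate the scales of $f$ with the following lemma, proved in Appendix A.1.

**Lemma 3.1.** *One can realize $f$ as a linear function of a white noise $W$ on $\mathbb R^d\times(0,\infty)$ with the properties below. Let $f_h,w_h,u_h$ be the contributions of the noise whose last coordinate lies in $(h/2,h]$, $(0,h]$, $(h,\infty)$ respectively. For an $h$-cube $Q$, call the noise in $5Q\times(0,h]$ the local noise of $Q$, and let $w_Q$ be its contribution.*

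*(a) The fields $f_h,w_h,u_h$ are stationary. On $3Q$, the fields $f_h$ and $w_{h/2}$ depend only on the local noise, and $w_h=w_Q$. Outside $7Q$, $w_Q=0$.*

*(b) The variables*
$$Y_Q:=1+h^{-\nu}\|w_Q\|_\infty+h^{2-\nu}\sup_{3Q}\|\nabla^2f_h\|+1_{\{h=1\}}\sup_{3Q}\|\nabla^2u_1\|$$
*are tame.*

*(c) On $3Q$, $f_h(x)=f_Q^0(x)+\langle Z_Q,x-x_Q\rangle$, where $x_Q$ is the center of $Q$. The vector $Z_Q$ has density at most $Ch^{-d(\nu-1)}$. It is independent of the triple consisting of $f_Q^0$, $w_{h/2}$ and the nonlocal noise.*

*(d) Let $\nu>2$ and $\gamma=\frac12\min\{\nu-2,1\}$. Then $\mathbb E\sup_{3\mathcal X}\|\nabla^2u_h\|\le C$. On $\mathcal X$,*
$$f(x)=f^0(x)+\langle Z,x\rangle+Z_0|x|^2,$$
*where $(Z,Z_0)$ is a nondegenerate Gaussian vector independent of $f^0$ and the noise at scales at most $1/2$ jointly. The variable $L_0:=1+\|\nabla^2f^0\|_{C^\gamma(\mathcal X)}$ is tame.*

In case (d), put $L=L_0+C|Z_0|$, so that $L\ge1+\|\nabla^2f\|_{C^\gamma(\mathcal X)}$. Uniformly in $x\in\mathcal X$,
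$$(Z+2Z_0x,\ Z_0)\ \text{ has density at most }\ Ce^{-|z|-|z_0|}.\tag{3.2}$$

## 4. Algorithm and statement of main result (Theorem 4.1)

Define
$$\beta=\max\{1,\nu-1\},\qquad \alpha=\nu+\beta-1,\qquad \kappa=\frac{d\beta}{2\nu+d}.$$

The following heuristic explains the exponents. Seeing the features of $f$ at scale $h$ costs $h^{-2\nu}$ evaluations per $h$-cube. It confines $x^*$ to a few regions of diameter $h^\beta$ and gives regret $h^\alpha$. Surveying these regions at a finer scale $h'$ then costs $\max\{1,(h^\beta/h')^d\}\,h'^{-2\nu}$ evaluations. With budget $N$ per round, this suggests resolution $N^{-a_t}$ after $t$ rounds, where
$$a_0=0,\qquad a_t=\min\Big\{\frac{1+d\beta a_{t-1}}{2\nu+d},\ \frac1{2\nu}\Big\}.$$
We set $\theta_t=\alpha a_t$. Explicitly,
$$\theta_t=\begin{cases}\dfrac{1-\kappa^t}2,&\nu<2,\\[2mm] \min\Big\{\dfrac{2\nu-2}{2\nu+d}\,(1+\kappa+\dots+\kappa^{t-1}),\ \dfrac{\nu-1}\nu\Big\},&\nu>2.\end{cases}$$
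These exponents increase to $\theta_\infty=\max\{\frac12,1-\frac1\nu\}$. For $\nu>2$ the limit is reached at the finite index
$$T^*=\min\{t:\ 1+\kappa+\dots+\kappa^{t-1}\ge1+d/(2\nu)\}.$$

To *survey* a union of $h$-cubes, average $\lceil h^{-2\nu}\rceil$ fresh evaluations at each of its points in $(h/\lceil\nu\rceil)\mathbb Z^d$. On each cube, interpolate the averages by a polynomial of degree $\lceil\nu\rceil$ in each variable. The resulting function $\hat f$ is continuous. Comparisons use the tolerance
$$\omega_h(r)=h^\nu\quad(\nu<2),\qquad \omega_h(r)=h^{\nu-1}\min\{r,\sqrt h\}\quad(\nu>2).$$

To avoid logarithmic losses, the algorithm runs several confidence levels side by side. Below, $c_0>0$ is a small constant depending on $\nu$ and $d$.

**Algorithm 1 (multilevel batch elimination).** The input is a budget $N$ and a number of stages $\tau$. Put
$$K_{i,t}=i+\tau-t,\qquad n_{i,t}=\frac{c_0N}{i^2\,2^i\,4^{\tau-t}}.$$
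Run all levels $i\ge1$ with $n_{i,1}\ge1$ in parallel. Level $i$ starts from $E_0=\mathcal X$ and $h_{i,0}=1$. For $t=1,\dots,\tau$:

1. Let $h_{i,t}$ be the smallest resolution $h$ with $\max\{1,(h_{i,t-1}^\beta/h)^d\}\,h^{-2\nu}\le n_{i,t}$.
2. Let $D_t$ be the union of the $h_{i,t}$-cubes that meet $E_{t-1}$. If surveying $D_t$ needs more than $N/(i^22^{\tau-t+2})$ evaluations, stop this level. Otherwise survey it and obtain $\hat f$.
3. Set $E_t=\{x\in E_{t-1}:\ \hat f(y)-\hat f(x)\le K_{i,t}\,\omega_{h_{i,t}}(|y-x|)\ \text{for all }y\in D_t\}$.

Recommend a maximizer of the posterior mean given all observations.

The resolutions are deterministic. Stage $t$ is a single batch of at most $N/2^{\tau-t+1}$ evaluations.

**Theorem 4.1.** *Under Assumption 1, uniformly over all integers $T,m\ge1$,*
$$S^*_{T,m}\ \asymp\ \min_{1\le t\le T}\big((T-t+1)\,m\big)^{-\theta_t}.$$
*In particular, $S^*_{T,m}=\Theta(m^{-\theta_T})$ for fixed $T$, and $S^*_{n,1}\asymp n^{-\theta_\infty}$.*

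*If instead $n$ evaluations may be divided freely and adaptively among $T$ rounds, the optimal simple regret is $\asymp n^{-\theta_T}$, uniformly in $n$ and $T$. Algorithm 1 attains both rates.*

The proof is given in Section 5.

**Corollary 4.2 (linear speedup).** *Let $n=Tm\ge3$, and let $\Pi=S^*_{T,m}/S^*_{n,1}$ be the price of batching.*

*(a) Let $\nu>2$. Then $\Pi\asymp1$ if $T\ge T^*$, and $\Pi\asymp n^{\theta_\infty-\theta_T}$, a positive power of $n$, if $T<T^*$. Moreover $T^*=2$ exactly when $\nu\ge1+\sqrt{1+d/2}$.*

*(b) Let $\nu<2$, $\eta\in(0,1)$ and $T_0=\log\log n/\log(1+2\nu/d)$. Then $\Pi\le C/\sqrt\eta$ if $T\ge(1+\eta)T_0$, and $\Pi\ge c\exp(\frac12\log^\eta n)$ if $T\le(1-\eta)T_0$.*

*Proof.* For (a), take $t=\min\{T,T^*\}$ and note that every term of the minimum is at least $n^{-\theta_T}$. For (b), we have $\kappa^{T_0}\log n=1$. Taking $t=\lceil T_0\rceil$ gives the first claim, and the bound $n^{-\theta_T}$ gives the second. ∎

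**Remark 1.** Ren and Li score the best evaluated point, which the algorithm need not be able to identify. Their bound is derived from cumulative regret, so it also holds for a recommended point. Our upper bound transfers to their criterion by evaluating $\hat x$ once more. Our lower bound concerns the recommended point.

## 5. Proof of Theorem 4.1

**Reduction to two propositions.** Call a pair $(\tau,N)$ *proper* if one of the following holds:

- $\tau=1$;
- $\nu<2$ and $\kappa^{\tau-1}\log N\ge1$;
- $\nu>2$ and $\tau\le T^*$.

Beyond the proper range, further stages give no improvement:
$$\text{if }(\tau+1,N)\text{ is not proper, then }N\le3N^{2\nu a_\tau}\text{ and }N^{-\theta_\tau}\le CN^{-\theta_\infty}.\tag{5.1}$$

**Proposition 5.1.** *Let $(\tau,N)$ be proper. Consider an algorithm that uses $\tau$ rounds of at most $N$ evaluations each, followed by at most $3N^{2\nu a_\tau}$ fully adaptive evaluations. Then $\mathbb E\Delta(\hat x)\ge cN^{-\theta_\tau}$.*

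**Proposition 5.2.** *If $(\tau,N)$ is proper, Algorithm 1 satisfies $\mathbb E\Delta(\hat x)\le CN^{-\theta_\tau}$.*

**Proof outline.**

1. Sections 5.1 and 5.2 describe $f$ near its maximizer, for $\nu<2$ and $\nu>2$ respectively.
2. Section 5.3 shows that, until the local noise at scale $h$ has been learned, the density of $x^*$ is $O(h^{-\beta d})$. This is the main step of the lower bound.
3. That estimate limits how many points of the next batch can land near $x^*$. Section 5.4 iterates it to prove Proposition 5.1.
4. Sections 5.5 and 5.6 analyze one survey and then sum over levels to prove Proposition 5.2.

### 5.1 Bounding the number of near-optimal cubes when $\nu<2$

To handle the boundary, let $\mu_h$ be the $d$-fold product of the measure $h^{-1}dx+\delta_0+\delta_1$ on $[0,1]$.

**Lemma 5.3.** *For $K\ge1$, $\ \int\mathbb P(\Delta(x)\le Kh^\nu)\,\mu_h(dx)\le CK^{d/\nu}$.*

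*Proof.* Let $F$ be a face of $\mathcal X$ of dimension $k\ge1$, and put $v(\varepsilon)=\int_F\mathbb P(\Delta(x)\le\varepsilon)\,dx$. It suffices to prove $v(\varepsilon)\le C\varepsilon^{k/\nu}$.

Let $\varepsilon\le1$ and $r=\varepsilon^{1/\nu}$. For $x\in F$, take a rescaled bump $0\le\psi\le1$ with $\psi(x)=1$, supported within distance $r/2$ of $x$. Suppose $\Delta(x)\le\varepsilon$. Adding $2\varepsilon\psi$ to $f$ makes $x$ the strict maximizer on $F\cap(x+r\mathbb Z^d)$. Call that event $A_x$. Subtracting $2\varepsilon\psi$ leaves the gap at $x$ at most $3\varepsilon$. By (3.1),
$$\mathbb P(\Delta(x)\le\varepsilon)^2\le C\,\mathbb P(A_x)\,\mathbb P(\Delta(x)\le3\varepsilon).$$

Each translate of the grid has at most one strict maximizer, so $\int_F\mathbb P(A_x)\,dx\le r^k$. Cauchy–Schwarz gives $v(\varepsilon)^2\le C\varepsilon^{k/\nu}v(3\varepsilon)$. Thus $\bar v(\varepsilon)=\varepsilon^{-k/\nu}v(\varepsilon)$ satisfies $\bar v(\varepsilon)^2\le C\bar v(3\varepsilon)$ for $\varepsilon\le1$. Since $\bar v\le1$ on $[1,\infty)$, induction shows that $\bar v$ is bounded. ∎

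For an $h$-cube $Q$, let $Q^{(l)}$ be its dyadic ancestor $l$ generations up. Put
$$\bar Y_Q=\max_{l\ge0}2^{-l(1-\nu/2)}Y_{Q^{(l)}}.$$
Summing the Hessian bounds of Lemma 3.1(b) over the ancestors gives
$$\sup_{3Q}\big(\|\nabla^2u_h\|+\|\nabla^2u_{h/2}\|\big)\le C\bar Y_Qh^{\nu-2},\qquad \inf_{A\text{ affine}}\ \sup_{3Q}|f-A|\le C\bar Y_Qh^\nu.\tag{5.2}$$

**Lemma 5.4.** *Let $\nu<2$, $K\ge1$ and $s\ge0$. The expected number of $h$-cubes with $\Delta(Q)\le Kh^\nu$ and $\bar Y_Q\ge s$ is at most $CK^{d/\nu}e^{-cs^2}$.*

*Proof.* Since $\bar Y_Q\ge1$, assume $s\ge1$. Call $Q$ *dominant* if $\bar Y_Q=Y_Q$. We first prove
$$\mathbb E\,\#\{\text{dominant $h$-cubes}:\ \Delta(Q)\le Kh^\nu,\ s\le Y_Q<2s\}\le C(K+s)^{d/\nu}e^{-cs^2}.\tag{5.3}$$
For $h=1$ this follows from tameness, so let $h<1$.

Given such a cube, choose $x_0\in Q$ with $\Delta(x_0)\le Kh^\nu$ and an affine function $A$ as in (5.2). In each coordinate, move from $x_0$ in a direction in which $A$ does not decrease, for a distance $h$ or until reaching the boundary. The product of these intervals lies in $3Q$ and has $\mu_h$-measure at least one. On it, $\Delta\le C(K+s)h^\nu$.

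If $Y_Q<2s$, removing $w_Q$ from $f$ changes every gap by at most $4sh^\nu$. Also, $f-w_Q$ is independent of $Y_Q$, and $Y_Q\le C$ with probability at least $1/2$. Removing $w_Q$ and then restoring it therefore gives
$$\mathbb P\big(\Delta(x)\le C(K+s)h^\nu,\ s\le Y_Q<2s\big)\le Ce^{-cs^2}\,\mathbb P\big(\Delta(x)\le C'(K+s)h^\nu\big).$$
Integrate over $x\in3Q\cap\mathcal X$ against $\mu_h$ and sum over $Q$. The cubes $3Q$ have bounded overlap, so Lemma 5.3 yields (5.3).

Now let $Q$ be any cube counted in the lemma, and let $l$ attain the maximum defining $\bar Y_Q$. Then $Q^{(l)}$ is dominant, $\Delta(Q^{(l)})\le K(2^lh)^\nu$, and $Y_{Q^{(l)}}\ge2^{l(1-\nu/2)}s$. Each such ancestor contains $2^{dl}$ $h$-cubes. Sum (5.3) over the dyadic ranges of $Y_{Q^{(l)}}$ and over $l$. The Gaussian factor absorbs $2^{dl}$. ∎

### 5.2 Bounding the growth at the maximizer when $\nu>2$

Define
$$\lambda_\rho=\inf\{\Delta(y)/|y-x^*|^2:\ y\in\mathcal X,\ 0<|y-x^*|\le\rho\},\qquad \lambda=\lambda_{\sqrt d}.$$

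**Lemma 5.5.** *Let $\nu>2$.*

*(a) If $\Xi\ge0$ is a random function on $\mathcal X$ and $(\Xi,f^0)$ is independent of $(Z,Z_0)$, then $\mathbb E\,\Xi(x^*)\le C\sup_x(\mathbb E\,\Xi(x)^2)^{1/2}$.*

*(b) For $0<s\le1$ and $0<\rho\le\sqrt d$, $\ \mathbb P(\lambda_\rho<s)\le Cs(s+\rho^\gamma)$. In particular, $\mathbb P(\lambda<s)\le Cs$.*

*Proof.* Fix a relatively open face $F$ of $\mathcal X$, with set of free coordinates $I$. If $x^*=x\in F$, then $p=\nabla f(x)$ has $p_I=0$, and $Z=p-\nabla f^0(x)-2Z_0x$. For fixed $(f^0,Z_0)$, the map $(x_I,p_{I^c})\mapsto Z$ has Jacobian $J=|\det\nabla_I^2f(x)|\le L^d$. An empty determinant equals one.

By the area formula and (3.2), every $\Phi\ge0$ satisfies
$$\mathbb E[\Phi;\,x^*\in F]\le C\,\mathbb E\int_F dx\int dp_{I^c}\int dz_0\ e^{-|p-\nabla f^0(x)|-|z_0|}\,J\,\Phi\,1_{\{x^*=x\}}.$$
Inside the integral, $f$ is determined by
$$f(y)-f(x)=f^0(y)-f^0(x)+\langle p-\nabla f^0(x),y-x\rangle+z_0|y-x|^2.\tag{5.4}$$
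For $\Phi=\Xi(x^*)$ the bound is at most $C\sup_x\mathbb E[L_0^d\,\Xi(x)]$. Cauchy–Schwarz and a sum over faces prove (a).

For (b), take $\Phi=1_{\{\lambda_\rho<s\}}$ and fix $(f^0,x,p)$. By (5.4), the conditions $x^*=x$ and $\lambda<s$ confine $z_0$ to an interval of length $s$. The region where $|p_j|<\sqrt\rho$ for some $j\notin I$ therefore contributes at most $Cs\sqrt\rho\le Cs\rho^\gamma$.

Outside that region, choose $y=x+rv$ with $|v|=1$, $r\le\rho$ and $\Delta(y)<sr^2$. The vector $p$ points out of $\mathcal X$, so
$$\Delta(y)=r\sum_{j\notin I}|p_j||v_j|-\tfrac12r^2\,v^\top\nabla^2f(x)v+O(Lr^{2+\gamma}).$$
It follows that $|v_{I^c}|\le C_1L\sqrt\rho$ and $-v^\top\nabla^2f(x)v\le2s+CL\rho^\gamma$.

If $C_1L\sqrt\rho\le1/2$, then $|v_I|\ge1/2$. The positive semidefinite matrix $-\nabla_I^2f(x)$ then has an eigenvalue at most $C(s+L^2\rho^\gamma)$, so $J\le CL^{d+1}(s+\rho^\gamma)$. If $C_1L\sqrt\rho>1/2$, the same bound follows from $J\le L^d$. Finally, $L^{d+1}e^{-|z_0|}\le CL_0^{d+1}$, and integration proves (b). ∎

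### 5.3 Bounding the density of the maximizer

We first record two facts that hold in both regimes. With $Q=Q_h(x^*)$, put
$$K_h^*=h^{-\nu}\|w_Q\|_\infty+h^{\beta+1-\nu}\sup_{3Q}\|\nabla^2u_{h/2}\|.$$

**Lemma 5.6.** *(a) $\mathbb EK_h^*\le C$ for all $h\le1/2$.*

*(b) For each $\eta>0$ there is $c_\eta>0$ with the following property. For every $\rho\in(0,1]$, with probability at least $1-\eta$, all $x\in\mathcal X$ with $|x-x^*|\ge\rho$ satisfy $\Delta(x)\ge c_\eta\rho^{\min\{\nu,2\}}$.*

*Proof.* For $\nu>2$, both parts follow from Lemmas 3.1 and 5.5. For $\nu<2$, part (a) follows from (5.2) and Lemma 5.4.

For (b) with $\nu<2$, choose $h\asymp\rho$ with $3\sqrt d\,h<\rho$, and fix an integer $J\ge1$. Let $B_Q$ be the set of functions that have a unique maximizer $x^*$, with $Q_h(x^*)=Q$ and $\inf_{\mathcal X\setminus3Q}\Delta\le h^\nu/J$. Take a rescaled bump $0\le\psi_Q\le1$ that equals one on $Q$ and vanishes outside $3Q$. Put $v_{Q,j}=2jh^\nu\psi_Q/J$ for $1\le j\le J$.

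Adding $v_{Q,j}$ to a function in $B_Q$ preserves its maximizer and moves $\inf_{\mathcal X\setminus3Q}\Delta$ into $[2j,2j+1]\,h^\nu/J$. So the sets $B_Q+v_{Q,j}$ are disjoint over all pairs $(Q,j)$. Functions in $B_Q-v_{Q,j}$ have $\Delta(Q)\le2h^\nu$. By (3.1), Cauchy–Schwarz and Lemma 5.4,
$$J\sum_Q\mathbb P(B_Q)\le C\Big(\sum_{Q,j}\mathbb P(B_Q+v_{Q,j})\Big)^{1/2}\Big(\sum_{Q,j}\mathbb P(B_Q-v_{Q,j})\Big)^{1/2}\le C\sqrt J.$$
Choose $J$ with $C/\sqrt J\le\eta$. ∎

The next estimate holds for arbitrarily small sets, even when $f$ is nowhere differentiable.

**Lemma 5.7.** *Let $Q$ be an $h$-cube with $3Q\subset\mathcal X$, and let $\mathcal O_Q$ denote its nonlocal noise. For $\Lambda\ge h^{\nu-2}$ and Borel $A\subset Q$,*
$$\mathbb P\Big(x^*\in A,\ \sup_{3Q}\|\nabla^2u_{h/2}\|\le\Lambda\ \Big|\ \mathcal O_Q\Big)\le C(\Lambda h^{1-\nu})^d\,|A|.$$

*Proof.* On $3Q$, write $f=u+w+\langle Z_Q,\cdot-x_Q\rangle$ with $u=u_h+f_Q^0$ and $w=w_{h/2}$. Then $\nabla^2u=\nabla^2u_{h/2}$ there. For $x\in Q$, call $(x,p)$ a *contact pair* if
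$$w(y)\le w(x)+\langle p,y-x\rangle+\tfrac\Lambda2|y-x|^2\qquad\text{whenever }\|y-x\|_\infty\le h.$$
On the event in the lemma, $(x^*,-\nabla u(x^*)-Z_Q)$ is a contact pair.

Attach to each contact pair the vector $v=2\Lambda x-p$. Adding the defining inequalities of two pairs gives $\langle p-p',x-x'\rangle\le\Lambda|x-x'|^2$. Hence
$$\langle v-v',x-x'\rangle\ge\Lambda|x-x'|^2,$$
so $x$ is a $\Lambda^{-1}$-Lipschitz function of $v$. Consequently
$$\pi(A):=\big|\{2\Lambda x-p:\ (x,p)\text{ is a contact pair},\ x\in A\}\big|$$
defines a measure on $Q$. It depends only on $w|_{3Q}$, which is independent of $\mathcal O_Q$.

Every contact pair has $|p|\le C(h^{-1}\sup_{3Q}|w|+\Lambda h)$. The variable $h^{-\nu}\sup_{3Q}|w|$ is tame, so $\mathbb E\pi(Q)\le C(\Lambda h)^d$. By stationarity of $w$, the finite measure $\mathbb E\pi$ is invariant under translations within $Q$. It is therefore a multiple of Lebesgue measure, and $\mathbb E\pi(A)\le C\Lambda^d|A|$.

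When $\|\nabla^2u\|\le\Lambda$, the vector $-p-\nabla u(x)=v-2\Lambda x-\nabla u(x)$ is a $4$-Lipschitz function of $v$. Thus the event confines $Z_Q$ to a set, determined by $(u,w)$, of volume at most $4^d\pi(A)$. Lemma 3.1(c) completes the proof. ∎

### 5.4 Proof of Proposition 5.1

Condition on the algorithm's internal randomness. For $t<\tau$, let $\mathcal F_t$ be the data after round $t$. Let $\mathcal F_\tau$ be all the data, including the final adaptive evaluations. For a small constant $\delta>0$ and $0\le t\le\tau$, set
$$\delta_t=2^{t-\tau}\delta,\qquad b_t=\frac{d+3}{2\nu}\,\beta^t.$$
Let $h_t$ be the largest resolution not exceeding $\delta_t^{b_t}N^{-a_t}$. The $b_t$ are bounded, because either $\beta=1$ or $\tau\le T^*$. For small $\delta$, every $h_t$ is at most $1/8$.

**Good events.** For an $h_t$-cube $Q$, consider the posterior law of its local noise given $(\mathcal O_Q,\mathcal F_t)$. Let $\mathcal L_{t,Q}$ be its density with respect to the prior, evaluated at the true local noise. Define $\mathcal G_{-1}=\{x^*\in[\frac14,\frac34]^d\}$ and
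$$\mathcal G_t=\mathcal G_{t-1}\cap\{K^*_{h_t}\le1/\delta_t\}\cap\{\mathcal L_{t,Q_{h_t}(x^*)}\le3\}.$$
The probability $p_0=\mathbb P(\mathcal G_{-1})$ is positive, since a smooth bump at the center of $\mathcal X$ lies in the support of the prior.

Let $A$ be an $\mathcal F_t$-measurable set. For each $Q$ with $3Q\subset\mathcal X$, condition on $(\mathcal O_Q,\mathcal F_t)$. On $\{\mathcal L_{t,Q}\le3\}$ the posterior is at most three times the prior. Apply Lemma 5.7 to $A\cap Q$ with $\Lambda=h_t^{\nu-1-\beta}/\delta_t$, take expectations, and sum over $Q$. This gives
$$\mathbb P(\mathcal G_t,\ x^*\in A)\le C\,\delta_t^{-d}h_t^{-\beta d}\,\mathbb E|A|.\tag{5.5}$$

**Few evaluations land near $x^*$.** Let $V_t$ be $\delta_t^{-2}h_t^{2\nu}$ times the number of evaluations in $\mathcal F_t$ within sup-norm distance $4h_t$ of $x^*$. We claim that
$$\mathbb E[V_t;\mathcal G_{t-1}]\le C\delta_t.\tag{5.6}$$

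The final adaptive evaluations contribute at most $3\delta^{2\nu b_\tau-2}\le3\delta$ to $V_\tau$. The points of round $s\le t$ are $\mathcal F_{s-1}$-measurable. By (5.5), that round contributes at most
$$C\delta_t^{-2}h_t^{2\nu}N\min\{1,\ \delta_{s-1}^{-d}h_{s-1}^{-\beta d}h_t^d\}.$$

If $a_t=1/(2\nu)$, then $t=T^*$, and the first term of the minimum proves (5.6). Otherwise $(2\nu+d)a_t=1+d\beta a_{t-1}$. We have $\beta b_{s-1}\le b_t$ and $2\nu b_t\ge d+3$, so the second term gives
$$C\delta_t\,2^{d(1+b_t)(t-s+1)}N^{-d\beta(a_{t-1}-a_{s-1})}.$$
For $\nu>2$ there are boundedly many such terms, each at most $C\delta_t$. For $\nu<2$, properness gives
$$(a_{t-1}-a_{s-1})\log N\ge\frac{\kappa^{-(t-s)}-1}{2\nu}.$$
The terms then decay doubly exponentially in $t-s$. This proves (5.6).

**The good events are likely.** Let $(x_l,y_l)$ be the observations in $\mathcal F_t$. Put $y_l'=y_l-(f-w_Q)(x_l)=w_Q(x_l)+\epsilon_l$. By Bayes' rule, which is unaffected by the adaptive choice of points, the posterior density at a candidate local field $w$ is proportional to
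$$\exp\Big(\sigma^{-2}\sum_l\big(y_l'w(x_l)-\tfrac12w(x_l)^2\big)\Big).$$
Under the prior, $w$ is centered, has variance at most $Ch_t^{2\nu}$, and vanishes outside $7Q$. For $Q=Q_{h_t}(x^*)$, Jensen's inequality therefore bounds the normalizing constant below by $e^{-CV_t}$. On $\{K^*_{h_t}\le1/\delta_t\}$ we obtain
$$\log\mathcal L_{t,Q}\le\sigma^{-2}\sum_l\epsilon_lw_Q(x_l)+CV_t.$$

Given $W$, the cube $Q$ is fixed, and the sum is a martingale with predictable quadratic variation at most $\sigma^2V_t$. Stop it before this variation exceeds $\sigma^2\sqrt{\delta_t}$. For small $\delta$, Doob's inequality shows that
$$\mathbb P\big(K^*_{h_t}\le1/\delta_t,\ V_t\le\sqrt{\delta_t},\ \mathcal L_{t,Q}>3\big)\le C\sqrt{\delta_t}.$$
Together with Markov's inequality, Lemma 5.6(a) and (5.6), this gives $\mathbb P(\mathcal G_{t-1}\setminus\mathcal G_t)\le C\sqrt{\delta_t}$. These bounds sum to at most $C\sqrt\delta$. Fix $\delta$ so that $\mathbb P(\mathcal G_\tau)\ge3p_0/4$.

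**From location to regret.** By (5.5), for a small constant $c_1$,
$$\mathbb P(\mathcal G_\tau,\ |\hat x-x^*|<c_1h_\tau^\beta)\le p_0/4.$$
Apply Lemma 5.6(b) with $\eta=p_0/4$, and note that $\beta\min\{\nu,2\}=\alpha$. With probability at least $p_0/4$, we get $\Delta(\hat x)\ge ch_\tau^\alpha\ge cN^{-\theta_\tau}$. ∎

### 5.5 Bounding the error of one survey

For each survey, draw in advance the observation noise at every grid point of $\mathcal X$, whether or not it is used. Then $\hat f$ and its error $\xi=\hat f-f$ are defined on all of $\mathcal X$ and do not depend on the algorithm's choices.

Fix a survey at resolution $h$ and a number $K\ge1$. Let $\mathcal A$ be the event that
$$|\xi(y)-\xi(x^*)|\le K\omega_h(|y-x^*|)+\Delta(y)/2\qquad\text{for all }y\in\mathcal X.\tag{5.7}$$
Define
$$\mathcal S=\{x:\Delta(x)\le4K\omega_h(|x-x^*|)\},\qquad \Psi(h,K)=\sup_{x\in\mathcal S}4K\omega_h(|x-x^*|).$$
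For $\nu<2$, put $\mathcal S'=\mathcal S$. For $\nu>2$, let $\mathcal S'$ consist of the points $x\in\mathcal S$ with
$$\limsup_{y\to x,\ y\in\mathcal X}\frac{\hat f(y)-\hat f(x)}{|y-x|}\le Kh^{\nu-1}.$$
Let $r$ be the resolution in $(h^\beta/2,h^\beta]$, and let $M$ be the number of $r$-cubes that meet $\mathcal S'$. The bad event of the survey is
$$\mathcal B(h,K)=\mathcal A^c\cup\{M>2^K\}.$$

**Lemma 5.8.** *For all resolutions $h,h'$ and all $K,K'\ge1$,*
$$\mathbb P(\mathcal B(h,K))\le CK^C2^{-K},\qquad \mathbb E\Psi(h',K')\le CK'^2h'^\alpha,$$
$$\mathbb E[\Psi(h',K');\mathcal B(h,K)]\le CK'^2h'^\alpha\,K^C2^{-K}.$$

*Proof for $\nu<2$.* Here $\Psi(h',K')=4K'h'^\nu$ is deterministic, and Lemma 5.4 gives $\mathbb EM\le CK^{d/\nu}$. It remains to bound $\mathbb P(\mathcal A^c)$.

Interpolation reproduces affine functions. So (5.2) gives $\sup_Q|\xi|\le C(\bar Y_Q+\zeta_Q)h^\nu$, where the noise term $\zeta_Q$ is tame and independent of $W$. If $\mathcal A$ fails, some $h$-cube has $\sup_Q|\xi|>(Kh^\nu+\Delta(Q))/2$. For some $l\ge0$, that cube satisfies $\Delta(Q)\le2^{l+1}Kh^\nu$ and $\bar Y_Q+\zeta_Q\ge c2^lK$. Lemma 5.4 and a sum over $l$ give $\mathbb P(\mathcal A^c)\le Ce^{-cK^2}$. ∎

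*Proof for $\nu>2$.* A flat peak makes both $M$ and $\Psi$ large, so we need a joint estimate.

*Step 1: the event $\mathcal A$.* Interpolation reproduces quadratics, so $(\xi,f^0)$ is independent of $(Z,Z_0)$. By Lemma A.1, the variables $\sup_y|\xi(y)-\xi(x)|/\omega_h(|y-x|)$ are tame. Apply Lemma 5.5(a) to the indicator that this variable exceeds $K$. We obtain $\mathbb P(\mathcal A^c)\le Ce^{-cK^2}$.

*Step 2: the tail of $\Psi$.* Put $g'=4K'h'^{\nu-1}$ and $X=\Psi(h',K')/g'^2$. Suppose $X>s\ge1$. Then some $y$, at a distance $\rho$ from $x^*$, satisfies
$$\Delta(y)\le g'\min\{\rho,\sqrt{h'}\},\qquad \min\{\rho,\sqrt{h'}\}>g's.$$
This forces $\lambda<1/s$ and $s\le h'^{-\nu}$. If $\rho\le h'^{1/4}$, then $\lambda_{h'^{1/4}}<1/s$. Otherwise $\lambda<h'^{1/4}/s$. Lemma 5.5(b) gives
$$\mathbb P(X>s)\le Cs^{-1}(s^{-1}+h'^{\gamma/4})\,1_{\{s\le h'^{-\nu}\}}\le Cs^{-1-c_2},\qquad c_2=\frac{\gamma}{4\nu}.\tag{5.8}$$

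*Step 3: the number of surviving cubes.* We show that, for $0<s\le1/2$,
$$\mathbb EM\le CK^{2d},\qquad \mathbb E[M;\lambda<s]\le CK^{2d}s\log(1/s).\tag{5.9}$$
If $h=1$, then $M\le1$ and Lemma 5.5(b) suffices. Otherwise fix an $r$-cube $P$. Let $I$ be the set of coordinates in which $P$ does not touch the boundary. Choose a vertex $x_0$ of $P$ whose other coordinates lie in $\{0,1\}$.

Put $g=4Kh^{\nu-1}$. Let $B$ be one plus $h^{1-\nu}$ times the largest Lipschitz constant of $\xi$ on an $h$-cube meeting $P$. This variable is tame by Lemma A.1.

Suppose $x\in P\cap\mathcal S'$. In every feasible coordinate direction at $x$, the derivative of $f$ is at most $Bg$. These directions include both signs for the coordinates in $I$, and the inward direction for the others. Since $r\le g$, Taylor's formula gives $f(x)-f(x_0)\le C(B+L)g^2$. On the event $Z_0\in[l,l+1]$, with $l\in\mathbb Z$, we conclude that
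$$\|\nabla_If(x_0)\|_\infty\le G_l,\qquad \Delta(x_0)\le G_l|x_0-x^*|+G_l^2,\qquad G_l:=C(B+L_0+|l|)g.$$

Condition on $(f^0,\xi)$. The first inequality confines the $I$-coordinates of $Z+2Z_0x_0$ to a cube of side $2G_l$. Tile the remaining coordinates by cubes of the same side. By (3.2), the resulting boxes have total probability at most
$$Ce^{-|l|}G_l^{|I|}(1+G_l)^d.$$
By Lemma A.2, the second inequality and $\lambda<s$ hold together on at most a fraction $Cs\log(1/s)$ of the volume of each box. The bound above was obtained by maximizing (3.2) over each box, so it improves by this factor.

Sum over $l$ and take expectations. The result is $CK^{2d}r^{|I|}$, or $CK^{2d}r^{|I|}s\log(1/s)$ with the extra condition. Each $I$ corresponds to at most $2^dr^{-|I|}$ cubes $P$, which proves (5.9).

*Step 4: combining the bounds.* Step 1, Markov's inequality, (5.8) and (5.9) prove the first two claims. Hölder's inequality and (5.8) give $\mathbb E[X;\mathcal A^c]\le Ce^{-cK^2}$. For $s\ge2$, the event $X>s$ implies $\lambda<1/s$, so (5.9) gives
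$$\mathbb P(X>s,\ M>2^K)\le CK^{2d}2^{-K}s^{-1}\log s.$$
Integrate this over $2\le s\le2^{K/c_2}$. Use Markov's inequality for $M$ below that range and (5.8) above it. We get $\mathbb E[X;M>2^K]\le CK^{2d+2}2^{-K}$. Since $g'^2=16K'^2h'^\alpha$, the last claim follows. ∎

### 5.6 Proof of Proposition 5.2

Properness gives $4^\tau\le C(\log2N)^C$. We may assume that $N$ exceeds a large constant. Then there is a last level $i_*$, and $2^{i_*}\ge cN/(\log N)^C$.

**The final resolution.** Put $\bar n=n_{i,\tau}$. We claim that
$$h_{i,\tau}\le C\bar n^{-a_\tau}.\tag{5.10}$$
By definition,
$$h_{i,t}\le2\max\big\{n_{i,t}^{-1/(2\nu)},\ h_{i,t-1}^\kappa\,n_{i,t}^{-1/(2\nu+d)}\big\}.$$
For $\nu>2$, (5.10) follows by at most $T^*$ iterations. For $\nu<2$ we have $\kappa<1$, so we can choose $C_2\ge2$ with $2(2^{1/\nu}C_2)^\kappa\le C_2$. Induction then gives $h_{i,t}\le C_22^{(\tau-t)/\nu}\bar n^{-a_t}$.

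**Accurate levels.** Call level $i$ *accurate for $f$* if it completes all stages, $x^*\in D_\tau$, and its last survey satisfies (5.7) for $y\in D_\tau$. This property depends only on $f$ and the observed data.

Let $\mathcal B_i$ be the union over $t$ of the events $\mathcal B(h_{i,t},K_{i,t})$ for the surveys of level $i$. We check that level $i$ is accurate outside $\mathcal B_i$. If $x^*\in E_{t-1}$, then (5.7) implies $x^*\in E_t$. Taking $y=x^*$ in the definition of $E_t$ shows that $E_t\subset\mathcal S$. Since $D_t$ contains a relative neighborhood of $E_{t-1}$, also $E_t\subset\mathcal S'$. Stage $t+1$ therefore needs at most $C2^{K_{i,t}}n_{i,t+1}$ evaluations, and stage one needs at most $Cn_{i,1}$. For small $c_0$, these numbers are within the allowances.

**Comparison with a posterior sample.** Given the data, draw $f'$ from the posterior, independently of everything else. Let $x'$ and $\Delta'$ be its maximizer and gap function, and put $U=\Delta(x')+\Delta'(x^*)$. The functions $f,f'$ are exchangeable given the data, and $\hat x$ maximizes the posterior mean. Hence
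$$\mathbb E\Delta(\hat x)\le\mathbb E\Delta(x')=\tfrac12\mathbb EU.$$

Suppose level $i$ is accurate for both $f$ and $f'$. We have $U=(f-f')(x^*)-(f-f')(x')$. Applying (5.7) to both functions gives
$$U\le2i\,\omega_{h_{i,\tau}}(|x'-x^*|)+U/2.$$
Thus $U\le4i\,\omega_{h_{i,\tau}}(|x'-x^*|)$. In particular $x'\in\mathcal S$, and so $U\le\Psi(h_{i,\tau},i)$. The same bound holds with $\Psi$ computed from $f'$.

Decompose according to the first level that is accurate for both functions. The preceding level, if there is one, is inaccurate for at least one of them. With $\mathcal B_0$ the whole probability space, exchangeability gives
$$\tfrac12\mathbb EU\le\sum_{i=1}^{i_*}\mathbb E[\Psi(h_{i,\tau},i);\mathcal B_{i-1}]+\mathbb E[U;\mathcal B_{i_*}].$$

We have $\sum_{K\ge i}K^C2^{-K}\le Ci^C2^{-i}$. By Lemma 5.8 and (5.10), the sum is therefore at most
$$CN^{-\theta_\tau}\sum_{i\ge1}i^C2^{-(1-\theta_\infty)i}\le CN^{-\theta_\tau}.$$
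Finally, $\mathbb P(\mathcal B_{i_*})\le C(\log N)^C/N$, and $U\le2\sup_{\mathcal X}|f|+2\sup_{\mathcal X}|f'|$ has bounded moments of every order. Since $\theta_\infty<1$, Hölder's inequality bounds the last term by $CN^{-\theta_\infty}$. ∎

### 5.7 Proof of Theorem 4.1

Write $N_t=(T-t+1)m$.

*Upper bound.* Fix $t\le T$ and let $\tau\le t$ be the largest index with $(\tau,N_t)$ proper. Run Algorithm 1 with budget $N_t$, splitting each stage into rounds of size $m$. The number of rounds is at most
$$\sum_{j=1}^\tau\big\lceil(T-t+1)2^{-j}\big\rceil<(T-t+1)+\tau\le T+1.$$
By Proposition 5.2 and (5.1), the regret is at most $CN_t^{-\theta_t}$.

*Lower bound.* Let $\tau\le T$ be the largest index with $(\tau,2N_\tau)$ proper. If $\tau<T$, then $N_\tau\le2N_{\tau+1}$, so $(\tau+1,N_\tau)$ is not proper. By (5.1), at most $N_\tau\le3(2N_\tau)^{2\nu a_\tau}$ evaluations remain after round $\tau$. If $\tau=T$, none remain. Proposition 5.1 with $N=2N_\tau$ gives $S^*_{T,m}\ge cN_\tau^{-\theta_\tau}$.

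For $m=1$, every term of the minimum is at least $T^{-\theta_\infty}$, and the choice $t=\lceil T/2\rceil$ attains this order.

*Free batch sizes.* Apply both propositions with $N=n$ and the largest $\tau\le T$ for which $(\tau,n)$ is proper, and use (5.1). ∎

## 6. Numerical values of the exponents

The table evaluates the formulas of Section 4. It does not report experiments. The third column is the exponent of the guarantee $\sqrt{\gamma_n/n}$.

| $\nu$ | $d$ | $\nu/(2\nu+d)$ | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_\infty$ | Rounds for linear speedup |
|---|---|---|---|---|---|---|---|
| 1/2 | 1 | 0.250 | 0.250 | 0.375 | 0.438 | 0.5 | $\sim\log\log n/\log2$ |
| 3/2 | 2 | 0.300 | 0.300 | 0.420 | 0.468 | 0.5 | $\sim\log\log n/\log2.5$ |
| 3/2 | 10 | 0.115 | 0.115 | 0.204 | 0.272 | 0.5 | $\sim\log\log n/\log1.3$ |
| 5/2 | 2 | 0.357 | 0.429 | 0.600 | 0.600 | 0.6 | 2 |
| 5/2 | 10 | 0.167 | 0.200 | 0.400 | 0.600 | 0.6 | 3 |
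| 5/2 | 100 | 0.024 | 0.029 | 0.069 | 0.128 | 0.6 | 7 |

## 7. Conclusion

We have determined the optimal simple regret of batch BO under Matérn priors, up to constants, for all batch sizes and numbers of rounds. When $\nu>2$, a survey at scale $h$ locates the maximizer much more precisely than $h$, and finitely many rounds achieve the sequential rate. When $\nu<2$ it does not, and the number of rounds must grow like $\log\log n$.

The theorem does not cover $\nu=2$, where the curvature diverges logarithmically, or noiseless observations. Its constants may be large in high dimension. Whether a standard acquisition rule such as TS-RSR attains these rates remains open.

## Appendix A. Useful results for Theorem 4.1

### A.1 Proof of Lemma 3.1

Let $\chi\ge0$ be a nonzero smooth radial function on $\mathbb R^{d+1}$, supported in the ball of radius $\min\{1,\ell\}$. Its Fourier transform has the form $\phi(|\cdot|)$. Define
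$$\chi_s(x)=\int\chi(x,z)\cos(sz/\ell)\,dz,\qquad f(x)=\int s^{\nu-(d+1)/2}\chi_s\Big(\frac{x-y}s\Big)\,W(dy,ds).$$
The spectral density of this field is proportional to
$$\int_0^\infty s^{2\nu+d-1}\phi\big(s\sqrt{\ell^{-2}+|\omega|^2}\big)^2ds=c\,(\ell^{-2}+|\omega|^2)^{-\nu-d/2}.$$
After multiplying $\chi$ by a constant, the field has the required law. Each $\chi_s$ is supported in the unit ball, which gives (a).

All derivatives of $\chi_s$ are uniformly bounded and decay faster than any power of $s$. Hence $u_1$ is smooth, and the derivatives of $f_h$ of order $j$ have standard deviation at most $C_jh^{\nu-j}$. Apply Sobolev embedding on cubes of side $h$, Gaussian concentration, and a union bound. For every cube $P$ of side $\varrho\ge h$,
$$\mathbb E\sup_P\|\nabla^jf_h\|\le C_jh^{\nu-j}\sqrt{\log(2\varrho/h)}.\tag{A.1}$$
The same bound holds if part of the noise is removed. Summing over scales proves (b) and shows that $h^{-\nu}\sup_{3Q}|w_{h/2}|$ is tame. For $\nu>2$, interpolating between $j=2$ and $j=3$ and summing gives the Hessian bounds in (d).

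For (c), project $W$ onto the orthogonal functions
$$(y-x_Q)_j\,1_{5Q}(y)\,1_{(h/2,h]}(s),\qquad 1\le j\le d.$$
Their norms are $\asymp h^{1+(d+1)/2}$. For $s\le1$, the function $\chi_s$ is even and $\int\chi_s\asymp1$. So on $3Q$, the image of the $j$th function is $(x-x_Q)_j$ times a constant $\asymp h^{\nu+(d+1)/2}$. The coordinates of $Z_Q$ are thus independent Gaussians with standard deviation $\asymp h^{\nu-1}$, independent of the rest of the noise.

For the decomposition in (d), project $W$ onto the functions $q(y)1_{3\mathcal X}(y)1_{(1/2,1]}(s)$, with $q$ a polynomial of degree at most two. On $\mathcal X$, the image of such a function is a polynomial whose leading part is a positive multiple of that of $q$. The projection therefore contributes a nondegenerate Gaussian polynomial of degree at most two. Expand it in a basis containing $x_1,\dots,x_d,|x|^2$. Let $(Z,Z_0)$ be the residuals of these coefficients after regression on the others. ∎

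### A.2 Bounding the interpolation error

**Lemma A.1.** *Let $\nu>2$, and let $\xi$ be the error of a survey at resolution $h$. The following variables, indexed by $h$-cubes $Q$ and points $x\in\mathcal X$, are tame:*
$$h^{-\nu}\big(\sup_Q|\xi|+h\operatorname{Lip}(\xi|_Q)\big),\qquad \sup_{y\ne x}\frac{|\xi(y)-\xi(x)|}{\omega_h(|y-x|)}.$$

*Proof.* Write $\|u\|_Q=\sup_Q|u|+h\operatorname{Lip}(u|_Q)$ and $k=\lceil\nu\rceil+1$. In this norm, the interpolation error of a smooth function $u$ is at most
$$C\min\{h^k\sup_Q\|\nabla^ku\|,\ \|u\|_Q\}.$$
Use the first bound for $u_1$ and for $f_{h'}$ with $h'>h$. Use the second for $h'\le h$. Since $1<\nu<k$, the expectations sum to at most $Ch^\nu$ by (A.1). The observation noise also contributes at most $Ch^\nu$. This proves the first claim.

That claim handles the points with $|y-x|\le h$ in the second. The points at distance between $2^lh$ and $2^{l+1}h$ meet at most $C2^{dl}$ cubes. They contribute at most
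$$C\sqrt{l+1}\,(2^{-l}+\sqrt h)$$
to the expected supremum. The sum over $0\le l\le\log_2(\sqrt d/h)$ is bounded, and Gaussian concentration finishes the proof. ∎

### A.3 Bounding the measure of flat peaks

**Lemma A.2.** *Let $u$ be continuous on $\mathcal X$, $x_0\in\mathcal X$, $G>0$ and $0<s\le1/2$. Put*
$$F_{z,t}(y)=u(y)+\langle z,y-x_0\rangle+t|y-x_0|^2.$$
*Consider the pairs $(z,t)\in[-G,G]^d\times[0,1]$ for which $F_{z,t}$ has a unique maximizer $y^*$ and*
$$F_{z,t}(y^*)-F_{z,t}(x_0)\le G|y^*-x_0|+G^2,\qquad \lambda(F_{z,t})<s,$$
*where $\lambda$ is the growth constant of Section 5.2. This set has volume at most $CG^ds\log(1/s)$.*

*Proof.* Let $R(t)$ be the larger of $G$ and
$$\max\{|y-x_0|:\ y\in\mathcal X,\ F_{0,t}(y)-F_{0,t}(x_0)\ge-\sqrt d\,G|y-x_0|\}.$$
This function is nondecreasing. For $z\in[-G,G]^d$, every maximizer of $F_{z,t}$ lies within $R(t)$ of $x_0$.

Call $t\in[0,1]$ *admissible* if the first condition of the lemma holds for some $z$. In that case,
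$$F_{0,t}(y)-F_{0,t}(x_0)\le CGR(t)\qquad\text{whenever }|y-x_0|\le R(t).\tag{A.2}$$
Suppose $t<t'$ are admissible and $R(t),R(t')\in(\rho,2\rho]$, where $\rho\ge G$. Apply (A.2) at $t'$ to a point attaining $R(t)$. This gives $(t'-t)\rho^2\le CG\rho$. Summing over dyadic ranges, the admissible $t$ with $R(t)>\rho$ have measure at most $CG/\rho$. This bound is trivial for $\rho<G$. Since $R$ is monotone,
$$\big|\{t\text{ admissible}:R(t+s)>\rho\}\big|\le CG/\rho+s.\tag{A.3}$$

Now fix $t$, write $R=R(t+s)$, and suppose $2sR<G$. For $\|z'\|_\infty\le G-2sR$ and any maximizer $y'$ of $F_{z',t+s}$, put
$$z=z'+2s(y'-x_0)\in[-G,G]^d.$$
Then $F_{z,t}(y)=F_{z',t+s}(y)-s|y-y'|^2+\text{constant}$, so $\lambda(F_{z,t})\ge s$.

Maximizers are monotone in the linear term: $\langle y'-y'',z'-z''\rangle\ge0$. Therefore $z'$ is a $1$-Lipschitz function of $z$. The values of $z$ obtained in this way fill a compact set of volume at least $(2G-4sR)^d$. So the fraction of $z\in[-G,G]^d$ with $\lambda(F_{z,t})<s$ is at most $\min\{1,CsR(t+s)/G\}$. This also holds when $2sR\ge G$.

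By (A.3), the integral of this fraction over admissible $t$ is at most
$$\int_0^1\min\{1,\ Cs/v+s\}\,dv\le Cs\log(1/s).\qquad∎$$
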